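# Shapley Value Computation Is a Matter of Counting for All Homomorphism-Closed Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value measures how much each fact of a database contributes to the truth of a query. Bienvenu, Figueira and Lafourcade gave three reductions from fixed-size generalized model counting (FGMC) to Shapley value computation (SVC), each under its own structural conditions on the query. We give one short reduction that needs none of these conditions. For every fixed Boolean query over a finite schema that is closed under the homomorphisms fixing a finite set of constants, FGMC and SVC are equivalent under polynomial-time Turing reductions, with exogenous facts allowed in both. The proof is a telescoping sum. Two of the earlier reductions are special cases. The third follows in a few lines, for the notion of connectedness that its original proof uses. Combined with known results on counting, the theorem gives FP/#P-hard dichotomies for SVC over all unions of conjunctive queries and all homomorphism-closed graph queries.

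## 1 Introduction

The Shapley value [11] divides the gain of a coalition among its members. When the members are database facts and the gain is the truth of a query, it becomes a measure of responsibility for a query answer. Computing it (SVC) can be #P-hard for a fixed query, so one would like to know which queries are tractable. Dichotomies were first obtained for self-join-free conjunctive queries [9] and later for regular path queries [8]. Deutch et al. [5] showed that SVC always reduces to probabilistic query evaluation, and Kara, Olteanu and Suciu [6] showed that it is equivalent to model counting on classes of Boolean functions closed under OR-substitution.

The first reductions from counting to SVC for a fixed query are due to Bienvenu, Figueira and Lafourcade [2]. Their main result consists of three reductions from fixed-size generalized model counting (FGMC), for queries $q$ closed under the homomorphisms that fix a finite set $C$ of constants:

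1. $\mathrm{FGMC}_q$ reduces to $\mathrm{SVC}_q$ if $q$ is *pseudo-connected* [2, Lemma 4.1];
2. $\mathrm{FGMC}_q$ reduces to $\mathrm{SVC}_{q\wedge q'}$ if $q$ is *variable-connected* and does not interact badly with $q'$ [2, Lemma 4.3];
3. $\mathrm{FGMC}_q$ reduces to $\mathrm{SVC}_q$ if $q$ is *decomposable* [2, Lemma 4.4].

Their proofs place a small database satisfying the query, or one of its conjuncts, next to the input. The hypotheses control how the new facts can combine with the old ones, and much of the work goes into verifying this. Is such control needed? We show that it is not, and that the proof is shorter without it.

### Contributions

We prove that $\mathrm{FGMC}_q$ and $\mathrm{SVC}_q$ are polynomial-time equivalent for *every* query $q$ over a finite schema that is closed under $C$-homomorphisms, with $C$ finite (Theorem 4.1). The new idea is to add the auxiliary facts one at a time and to sum the resulting Shapley values. The sum telescopes, so the interactions between old and new facts cancel and never have to be analysed.

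The proof (Section 5.1) consists of one construction, one lemma with two cases, and one linear system. It uses no connectedness, minimal supports or query decomposition, and it does not need the determinant evaluation cited in [2].

Reductions 1 and 3 are special cases of the theorem. We derive reduction 2 with two of its side conditions removed (Proposition 4.5). For this we take "variable-connected" in the sense used by the proof in [2]. Remark 5.3 shows that a more liberal reading of the definition would make that lemma false unless $\#\mathsf P\subseteq\mathsf{FP}$.

The theorem also yields the dichotomy for unions of conjunctive queries that is stated as a conjecture in [2] (Corollary 4.2), and it removes connectedness from the dichotomy for homomorphism-closed graph queries (Corollary 4.3). To our knowledge the theorem and both dichotomies are new. The closest later work, [3], proves hardness for certain ontology-mediated queries that may be disconnected or contain constants.

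Several ingredients are borrowed. Varying the number of copies of a fact to obtain a linear system comes from [9] and [2], and the copies behave like an OR-substitution [6] of a single variable. Collapsing everything outside $C$ onto one fresh constant appears in [2, §6.4], for a variant in which the players are constants. The integral form of the Shapley value is Owen's [10].

## 2 Preliminaries

We work in the setting of [2]. Fix an infinite set of *constants* and a finite relational *schema* $\Sigma$, all of whose arities are positive. A *fact* is an expression $R(c_1,\dots,c_r)$, where $R\in\Sigma$ has arity $r$ and the $c_i$ are constants. A *database* $X$ is a finite set of facts, and $\mathit{const}(X)$ is the set of constants occurring in it.

Throughout, $C$ is a finite set of constants. A *$C$-homomorphism* from $X$ to $Y$ is a map $\mathit{const}(X)\to\mathit{const}(Y)$ that fixes the constants in $C$ and sends every fact of $X$ to a fact of $Y$.

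**Queries.** A (Boolean) *query* $q$ assigns a value $q(X)\in\{0,1\}$ to each database. If $q(X)=1$, then $X$ is a *support* of $q$. It is a *minimal* support if no proper subset is a support. The query is *monotone* if supersets of supports are supports.

The query is *$C$-hom-closed* if $q(X)\le q(Y)$ whenever there is a $C$-homomorphism from $X$ to $Y$, and *hom-closed* if this holds for $C=\varnothing$. Inclusions are $C$-homomorphisms, so a $C$-hom-closed query is monotone and satisfies

$$
q(X)=q(Y)\quad\text{whenever } Y\subseteq X \text{ and some $C$-homomorphism maps $X$ into $Y$.} \tag{1}
$$

A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms over variables and constants. A *union of conjunctive queries* (UCQ) is a finite disjunction of CQs. A UCQ whose constants lie in $C$ is $C$-hom-closed. A *graph query* is a query over a schema of binary relations.

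**Reductions.** We write $\le_{poly}$ for polynomial-time Turing reducibility and $\equiv_{poly}$ for reducibility in both directions. The schema, the set $C$ and the query are never part of the input.

## 3 Studied Problems

The input of each problem is a *partitioned database* $\mathcal D=(\mathcal D_{\mathsf n},\mathcal D_{\mathsf x})$, made of disjoint sets of *endogenous* and *exogenous* facts. For $t\in[0,1]$, let $\mathcal D(t)$ be the random database that contains all of $\mathcal D_{\mathsf x}$, and each fact of $\mathcal D_{\mathsf n}$ independently with probability $t$.

### 3.1 Shapley Value Computation

Let $\alpha\in\mathcal D_{\mathsf n}$, and let $B$ be the set of facts preceding $\alpha$ in a uniformly random ordering of $\mathcal D_{\mathsf n}$. The *Shapley value* of $\alpha$ is

$$
\mathrm{Sh}_q(\mathcal D,\alpha)=\mathbb E\big[\,q(\mathcal D_{\mathsf x}\cup B\cup\{\alpha\})-q(\mathcal D_{\mathsf x}\cup B)\,\big].
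$$

The problem $\mathrm{SVC}_q$ asks for this number, given $\mathcal D$ and $\alpha$.

We can draw the ordering by giving the endogenous facts independent uniform arrival times in $[0,1]$. If $\alpha$ arrives at time $t$, then each other endogenous fact precedes it independently with probability $t$. This proves Owen's formula [10]:

$$
\mathrm{Sh}_q(\mathcal D,\alpha)=\int_0^1\mathbb E\big[\,q(W\cup\{\alpha\})-q(W)\,\big]\,dt,
\qquad\text{where } W=\mathcal D(t)\setminus\{\alpha\}. \tag{2}
$$

### 3.2 Model Counting

Let $n=|\mathcal D_{\mathsf n}|$, and let $N_j$ be the number of sets $B\subseteq\mathcal D_{\mathsf n}$ with $|B|=j$ and $q(\mathcal D_{\mathsf x}\cup B)=1$. The problem $\mathrm{FGMC}_q$ asks for $N_j$, given $\mathcal D$ and $j$. The *generalized model counting* problem $\mathrm{GMC}_q$ asks for $\sum_j N_j$.

The *probability polynomial* of $\mathcal D$ is $P_{\mathcal D}(t)=\mathbb E[q(\mathcal D(t))]$. It satisfies

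$$
P_{\mathcal D}(t)=\sum_{j=0}^n N_j\,t^j(1-t)^{n-j},
\qquad\text{and hence}\qquad
\sum_{j=0}^n N_jz^j=(1+z)^n\,P_{\mathcal D}\Big(\frac z{1+z}\Big).
$$

So $\mathrm{FGMC}_q$ is polynomial-time equivalent to computing the coefficients of $P_{\mathcal D}$.

### 3.3 Prior Work and Relations Between Problems

One direction of the equivalence is known for all queries. We include its proof.

**Proposition 3.1** ([5], [2, Proposition 3.3]). *For every query $q$, $\mathrm{SVC}_q\le_{poly}\mathrm{FGMC}_q$.*

*Proof.* The integrand of (2) is $P_{\mathcal D^+}-P_{\mathcal D^-}$, where $\mathcal D^+$ is $\mathcal D$ with $\alpha$ made exogenous and $\mathcal D^-$ is $\mathcal D$ with $\alpha$ deleted. Compute both polynomials with the oracle and integrate. ∎

The next two results are needed only for the dichotomies and for Remark 5.3, not for the reductions. *Probabilistic query evaluation*, $\mathrm{PQE}_q$, asks for the probability that $q$ holds when each fact is present independently with its own given rational probability. Dalvi and Suciu classify UCQs as *safe* or *unsafe*.

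**Proposition 3.2** ([4] and [7, Theorem 2.2], as recalled in [2, Proposition 3.1]). *If $q$ is a safe UCQ, then $\mathrm{PQE}_q$ is in FP. If $q$ is an unsafe UCQ, then $\mathrm{GMC}_q$ is #P-hard.*

**Proposition 3.3** ([1, Theorem 1.3]). *If a hom-closed graph query $q$ is not equivalent to a UCQ, then $\mathrm{GMC}_q$ is #P-hard, even on inputs without exogenous facts.*

## 4 Main Results

We state the reductions and their consequences here, and prove the reductions in Section 5.

### 4.1 Arbitrary $C$-Hom-Closed Queries

**Theorem 4.1.** *Let $C$ be a finite set of constants and $q$ a $C$-hom-closed query over a finite schema. Then $\mathrm{FGMC}_q\equiv_{poly}\mathrm{SVC}_q$.*

**Corollary 4.2.** *For every UCQ $q$, the problem $\mathrm{SVC}_q$ is in FP if $q$ is safe, and #P-hard otherwise.*

*Proof.* If $q$ is safe, Proposition 3.2 lets us evaluate $P_{\mathcal D}$ at $n+1$ points and interpolate, so $\mathrm{FGMC}_q$ is in FP. Otherwise $\mathrm{GMC}_q$ is #P-hard, and therefore so is $\mathrm{FGMC}_q$. Theorem 4.1 transfers both conclusions to $\mathrm{SVC}_q$. ∎

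**Corollary 4.3.** *For every hom-closed graph query $q$, the problem $\mathrm{SVC}_q$ is in FP if $q$ is equivalent to a safe UCQ, and #P-hard otherwise.*

*Proof.* If $q$ is equivalent to a UCQ, apply Corollary 4.2. If not, apply Proposition 3.3 and Theorem 4.1. ∎

The two query-preserving reductions of [2] concern subclasses of the $C$-hom-closed queries. They are thus instances of Theorem 4.1, and we need not recall the definitions of these subclasses.

**Corollary 4.4** (originally [2, Lemmas 4.1 and 4.4]). *If a $C$-hom-closed query $q$ is pseudo-connected or decomposable, then $\mathrm{FGMC}_q\le_{poly}\mathrm{SVC}_q$.*

### 4.2 Adding a Conjunct

The remaining reduction of [2] changes the query from $q$ to $q\wedge q'$. Here some hypothesis is needed, since $q'$ could be an easy query that implies $q$.

A database is *$C$-connected* if any two of its facts are linked by a sequence of its facts in which consecutive ones share a constant outside $C$. A $C$-hom-closed query is *variable-connected* if each of its supports receives a $C$-homomorphism from a $C$-connected minimal support.

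This is the property used in the proof of [2, Lemma 4.3]. The definition in [2] is syntactic: $q$ should be a possibly infinite union of CQs whose atoms are connected through variables. The syntactic condition implies ours in two situations.

- It does so if $C=\varnothing$, since every minimal support is then the image of a connected CQ.
- It does so if the union has no redundancy, in the sense that each disjunct becomes a minimal support when its variables are replaced by distinct fresh constants.

These cover the constant-free and self-join-free CQs to which [2] applies the lemma. Redundant atoms cannot be allowed in general (Remark 5.3).

As in [2], a *$q$-leak* is a fact $h(\beta)$, where $\beta$ belongs to a minimal support of $q$ and $h$ is a $C$-homomorphism on $\{\beta\}$ that sends some constant outside $C$ into $C$.

**Proposition 4.5.** *Let $q$ be $C$-hom-closed and variable-connected in the above sense. Let $q'$ be a monotone query with a support $S'$ such that $q(S')=0$ and $S'$ contains no $q$-leak. Then $\mathrm{FGMC}_q\le_{poly}\mathrm{SVC}_{q\wedge q'}$.*

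This gives [2, Lemma 4.3] without its hypotheses (2c) and (3).

## 5 Proofs of Main Results

We first describe the idea. Adding a fixed list of facts to $\mathcal D$, one after another, produces probability polynomials $P_0,P_1,\dots,P_m$. The first is the one we want, and we choose the list so that the last is easy to compute. We know nothing about the polynomials in between. However, the oracle gives the moments of each difference $P_i-P_{i-1}$, and these add up to the moments of $P_m-P_0$.

### 5.1 Proof of Theorem 4.1

By Proposition 3.1 and Section 3.2, it suffices to compute $P_{\mathcal D}$ with an oracle for $\mathrm{SVC}_q$. Let $n=|\mathcal D_{\mathsf n}|$, and choose distinct constants $a=a_0,a_1,\dots,a_n$ outside $C\cup\mathit{const}(\mathcal D)$.

Let $\alpha_1,\dots,\alpha_m$ be all the facts that contain $a$ and use only constants from $C\cup\{a\}$. The number $m$ depends only on $\Sigma$ and $|C|$. For $0\le i\le m$, put

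$$
S_i=\{\alpha_1,\dots,\alpha_i\},
\qquad
P_i(t)=\mathbb E\big[q(\mathcal D(t)\cup S_i)\big].
$$

Each $P_i$ is a polynomial of degree at most $n$, and $P_0=P_{\mathcal D}$.

**The last polynomial.** Let $G$ be the finite set of facts that use only constants from $C$. Sending every constant outside $C$ to $a$ maps $\mathcal D(t)\cup S_m$ into its subset $(\mathcal D(t)\cap G)\cup S_m$. By (1),

$$
P_m(t)=\sum_{H\subseteq G}\Pr[\mathcal D(t)\cap G=H]\cdot q(H\cup S_m).
$$

The sum has a constant number of terms. Each probability is either $0$ or a product of powers of $t$ and $1-t$, which can be read off $\mathcal D$. The values $q(H\cup S_m)$ depend neither on $\mathcal D$ nor on the choice of $a$, so they can be built into the algorithm. Thus $P_m$ is computable without the oracle. (If $C=\varnothing$ and $q$ is satisfiable, then simply $P_m=1$.)

**The differences.** A superscript $\ell$ on a fact or a set of facts means that $a$ is replaced by $a_\ell$. Every $\alpha_i$ contains $a$, so the copies $S_m^0,\dots,S_m^n$ are disjoint from each other and from $\mathcal D$. For $1\le i\le m$ and $0\le k\le n$, define a partitioned database $\mathcal A^{i,k}$ by

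$$
\mathcal A^{i,k}_{\mathsf n}=\mathcal D_{\mathsf n}\cup\{\alpha_i^0,\dots,\alpha_i^k\},
\qquad
\mathcal A^{i,k}_{\mathsf x}=\mathcal D_{\mathsf x}\cup S_{i-1}^0\cup\dots\cup S_{i-1}^k .
$$

In words, we add $k+1$ copies of $S_i$, and in each copy only the last fact is endogenous.

**Lemma 5.1.** $\displaystyle \mathrm{Sh}_q(\mathcal A^{i,k},\alpha_i)=\int_0^1(1-t)^k\big(P_i(t)-P_{i-1}(t)\big)\,dt.$

*Proof.* Apply (2) to $\mathcal A^{i,k}$ and $\alpha_i=\alpha_i^0$. The random database in that formula is

$$
W=\mathcal D(t)\cup S_{i-1}^0\cup\dots\cup S_{i-1}^k\cup Z,
$$

where $Z$ contains each of $\alpha_i^1,\dots,\alpha_i^k$ with probability $t$, independently of each other and of $\mathcal D(t)$. There are two cases.

- *$Z$ contains some $\alpha_i^\ell$.* Then $S_i^\ell\subseteq W$, so replacing $a$ by $a_\ell$ maps $W\cup\{\alpha_i\}$ into $W$. By (1), $q(W\cup\{\alpha_i\})-q(W)=0$.

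- *$Z$ is empty.* Replacing every $a_\ell$ by $a$ maps $W$ into its subset $\mathcal D(t)\cup S_{i-1}$, and maps $W\cup\{\alpha_i\}$ into its subset $\mathcal D(t)\cup S_i$. By (1),
$$
q(W\cup\{\alpha_i\})-q(W)=q(\mathcal D(t)\cup S_i)-q(\mathcal D(t)\cup S_{i-1}).
$$

The second case has probability $(1-t)^k$ and is independent of $\mathcal D(t)$. So the integrand of (2) is $(1-t)^k\big(P_i(t)-P_{i-1}(t)\big)$. ∎

**The sum.** Write $P_m(t)-P_0(t)=\sum_{j=0}^n c_j(1-t)^j$, with unknown coefficients $c_j$. Summing Lemma 5.1 over $i$ gives, for $k=0,\dots,n$,

$$
\sum_{i=1}^m\mathrm{Sh}_q(\mathcal A^{i,k},\alpha_i)
=\int_0^1(1-t)^k\big(P_m(t)-P_0(t)\big)\,dt
=\sum_{j=0}^n\frac{c_j}{j+k+1}. \tag{3}
$$

The matrix of this system is the Hilbert matrix. It is invertible because, for every nonzero real vector $x$,

$$
\sum_{j,k}\frac{x_jx_k}{j+k+1}=\int_0^1\Big(\sum_j x_ju^j\Big)^2du>0 .
$$

The left-hand sides of (3) take $m(n+1)$ oracle calls, each on $\mathcal D$ plus at most $m(n+1)$ facts. The answers lie in $[0,1]$ and have denominators dividing $(2n+1)!$, so Gaussian elimination finds the $c_j$ in polynomial time. Since we know $P_m$, we obtain $P_0=P_{\mathcal D}$. ∎

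### 5.2 Proof of Proposition 4.5

By Theorem 4.1, it suffices to show $\mathrm{SVC}_q\le_{poly}\mathrm{SVC}_{q\wedge q'}$. We do so by adding $S'$ as exogenous facts, following the completion step of [2].

**Claim 5.2.** *If $\mathit{const}(X)\cap\mathit{const}(S')\subseteq C$, then $q(X)=(q\wedge q')(X\cup S')$.*

*Proof.* Both queries are monotone and $q'(S')=1$, so we only have to show that $q(X\cup S')=1$ implies $q(X)=1$. Take a $C$-homomorphism $h$ from a $C$-connected minimal support $K$ of $q$ to $X\cup S'$.

Suppose that $\beta,\gamma\in K$ share a constant $d\notin C$ and that $h(\beta)\in S'$. Since $h(\beta)$ is not a $q$-leak, $h(d)$ lies in $\mathit{const}(S')\setminus C$, and so does not occur in $X$. Hence $h(\gamma)\in S'$ too.

By connectedness, $h$ sends either all facts of $K$ into $S'$ or none. The first is impossible because $q(S')=0$. So $h(K)\subseteq X$, and $q(X)=1$. ∎

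Let $(\mathcal D,\alpha)$ be an instance of $\mathrm{SVC}_q$. Rename the constants of $\mathcal D$ outside $C$ injectively so that they avoid $C\cup\mathit{const}(S')$. This preserves all Shapley values for $q$, and Claim 5.2 now applies to every subset of $\mathcal D$.

If $\alpha\in S'$, the claim shows that $\alpha$ never changes the value of $q$, so $\mathrm{Sh}_q(\mathcal D,\alpha)=0$. Otherwise, since a uniform ordering of $\mathcal D_{\mathsf n}$ induces a uniform ordering of $\mathcal D_{\mathsf n}\setminus S'$, the claim gives

$$
\mathrm{Sh}_q(\mathcal D,\alpha)=\mathrm{Sh}_{q\wedge q'}\big((\mathcal D_{\mathsf n}\setminus S',\ \mathcal D_{\mathsf x}\cup S'),\ \alpha\big).
$$

One oracle call therefore suffices. ∎

**Remark 5.3** (Redundant atoms). The following example explains our reading of variable-connectedness. Let $C=\{c\}$ and

$$
\begin{aligned}
q&=\exists x,y,w\ \ R(c,x)\wedge L(x,y)\wedge T(y)\wedge U(c,w),\\
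q'&=\exists x\ \ R(c,x)\wedge L(x,x)\wedge T(x).
\end{aligned}
$$

Adding the atoms $R(z,x)$ and $U(z,w)$ to $q$ gives an equivalent CQ, as one sees by taking $z=c$. The atoms of this CQ are connected through variables.

For a constant $b\ne c$, the sets $S'=\{R(c,b),L(b,b),T(b)\}$ and $S'\cup\{U(c,b)\}$ are minimal supports of $q'$ and $q$ respectively. We have $q(S')=0$, and every fact of $S'$ contains a constant outside $C$. Neither set contains a $q$-leak: in them $c$ occurs only as the first argument of $R$ or $U$, where every minimal support of $q$ also has $c$. So all hypotheses of [2, Lemma 4.3] would hold if redundant atoms were allowed.

However, $\mathrm{FGMC}_q$ is #P-hard. Counting for the unsafe query $\exists x,y\ R'(x)\wedge L(x,y)\wedge T(y)$ reduces to it by rewriting each $R'(d)$ as $R(c,d)$ and adding the exogenous fact $U(c,c)$. On the other hand, $q\wedge q'$ is equivalent to $q'\wedge\exists w\,U(c,w)$. This CQ is hierarchical and self-join-free, hence safe, so $\mathrm{SVC}_{q\wedge q'}$ is in FP.

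## 6 Discussion

For $C$-hom-closed queries, the equivalence between SVC and FGMC does not depend on the shape of the query. The reduction uses closure under homomorphisms only through (1): once to merge copies of the added facts, and once to collapse the input onto a single fresh constant. Any future complexity classification of FGMC for a class of such queries therefore applies to SVC as well.

We have not treated the variants studied in [2, §6]. In particular, the databases $\mathcal A^{i,k}$ with $i\ge2$ contain exogenous facts even when $\mathcal D$ has none, so our argument does not settle whether the equivalence holds for purely endogenous databases. Nor does it cover queries with negation, for which (1) can fail.
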